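# Horizon scaling of Wasserstein robust mean-absolute deviation with i.i.d. returns: sharp Poisson asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract** In the distributionally robust mean-absolute deviation (DR-MAD) model of Chen et al., the Wasserstein radius is multiplied by five in passing from daily to weekly data. We ask what ambiguity about the daily law actually implies for risk over $T$ days. Daily log-returns are assumed i.i.d. with unrestricted support, and their law lies in an order-$p$ Wasserstein ball of fixed radius around a fixed empirical distribution. For $p=1$, linear rescaling is exact when the $T$-day reference law is the convolution of the daily one. For $1<p<2$, the worst-case MAD equals
$$2(qe)^{-1/q}\,r\,T^{1/p}+\tfrac2q e^{-1/q}D+o(1)\qquad(T\to\infty),$$
where $q=p/(p-1)$, $r$ is the radius times the dual norm of the portfolio, and $D$ is the portfolio's largest absolute deviation in the sample. With long-only weights and the infinity norm, optimal portfolios therefore approach the minimizers of $D$. For $p=2$ they approach the minimum-variance portfolios. The analysis rests on a proof that, up to affine maps, the Poisson law with mean $1/2$ uniquely maximizes the ratio of MAD to standard deviation among infinitely divisible laws.

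**Keywords** Wasserstein distributionally robust optimization · MAD portfolio model · Investment horizon · Infinitely divisible distributions

**Mathematics Subject Classification** 90C15 · 60E15 · 60E07 · 91G10

## 1 Introduction

Since Markowitz [11], portfolio selection has been posed as a trade-off between return and dispersion. Konno and Yamazaki [8] measured dispersion by the mean-absolute deviation (MAD), which leads to a linear program. Chen, Wu, Li, Ding and Chen [4] protected this model against estimation error by maximizing the MAD over an order-one Wasserstein ball, and reduced the resulting DR-MAD model to two linear programs.

Their model has one period, but their experiments involve several time scales. Portfolios fitted to daily returns are held for 21 days. For weekly returns, the candidate radii are five times the daily ones, because log-returns add. Yet ordinary fluctuations grow like the square root of time. This raises the question studied here: *if the daily law is known only up to a Wasserstein ball, how large can the MAD of the $T$-day return be, and which portfolio minimizes it?*

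The adversary chooses one law that governs all $T$ days. Even with the mean fixed, the objective has degree $T$ in that law, so the duality argument of [4] does not apply.

### 1.1 Related literature

#### 1.1.1 Wasserstein robust models

Mohajerin Esfahani and Kuhn [12] give convex reformulations of worst-case expectations. One-period portfolio models include those based on variance [3] and semi-absolute deviation [15]. Wu, Li and Mao [14] show that a linear portfolio projects a Wasserstein ball onto a one-dimensional ball, a fact we use.

Kharitenko et al. [6] study products of identical factors drawn from a Wasserstein ball. They enclose these products in a larger ball and construct convex relaxations, which converge for concave losses. The absolute deviation is convex, and its center depends on the law.

#### 1.1.2 Absolute moments of sums

The von Bahr–Esseen inequality [1] gives the order $T^{1/p}$ for $1<p<2$. It gives neither the constant nor the term that distinguishes between portfolios. For *symmetric* infinitely divisible laws, the largest ratio of MAD to standard deviation is the Gaussian value $\sqrt{2/\pi}$ [7].

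The closest work is by Li and Prokhorov [10]. They maximize $\mathbb E|X_1+\dots+X_T|$ over standardized i.i.d. two-point variables, obtain $\sqrt{2T}\,(1-\frac1{2T})^{T-1/2}$, and assert the bound for all laws. In the limit this would give the inequality in Proposition 2, though not its equality case, so the constant $\sqrt{2/e}$ should be credited to them.

We have not verified their reduction to two-point laws, and we give an independent proof. One reason for caution is that the tail bound in Proposition 1 of their preprint, also derived from a two-point law, fails. If $X_1,X_2$ equal $-3/2$ with probability $4/29$ and $7/5$ otherwise, they have mean and variance one, but $\mathbb P(X_1+X_2>0)=(25/29)^2$ is below the asserted $3/4$. Their mean-variance setting does not cover $p<2$ or a reference distribution.

Varying the Lévy measure to solve extremal moment problems is a method developed by Pinelis [13] for higher moments.

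### 1.2 Contributions and overview

For i.i.d. returns with unrestricted support, we obtain three results.

1. The worst-case MAD is computed exactly for $p=1$ and up to $o(1)$ for $1<p<2$. Its leading term is characterized for $p\ge2$.
2. In the long-only, infinity-norm setting of [4], the long-horizon model minimizes the largest sample deviation for $1<p<2$ and the variance for $p=2$.
3. The extremal infinitely divisible law is shown to be unique up to affine maps. From the resulting sharp inequality we derive the stability estimate that yields the $o(1)$ accuracy.

Section 2 formulates the model and Sect. 3 states the results. Section 4 evaluates the constants, Sect. 5 concludes, and the Appendix contains the proofs.

**Notation** $\|\cdot\|$ is a norm on $\mathbb R^m$ with dual $\|\cdot\|_*$. For a random variable $V$, we write $\|V\|_p=(\mathbb E|V|^p)^{1/p}$, $V_\pm=\max(\pm V,0)$ and $\mathbb E[V;A]=\mathbb E[V1_A]$. The variable $G$ is standard normal, and $1/p+1/q=1$.

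## 2 Model formulation

### 2.1 One-period DR-MAD model

Let $\mathbb P_N$ be the empirical distribution of daily log-returns $\hat\xi_1,\dots,\hat\xi_N\in\mathbb R^m$, with mean $\hat\mu$.

**Definition 1** For $1\le p<\infty$ and $\varepsilon>0$, the ball $\mathbb B^p_\varepsilon(\mathbb P_N)$ consists of the laws of all $\xi\in\mathbb R^m$ that can be coupled with $\hat\xi\sim\mathbb P_N$ so that $\mathbb E\|\xi-\hat\xi\|^p\le\varepsilon^p$.

The model of [4] takes $p=1$. It minimizes over portfolios $x$ the largest value of $\mathbb E_{\mathbb P}|\xi^\top x-\mathbb E_{\mathbb P}\xi^\top x|$ among laws in the ball whose expected portfolio return meets a target $\rho$.

### 2.2 The $T$-day model

**Assumption 1** The daily log-returns $\xi_1,\dots,\xi_T$ are i.i.d. with law in $\mathbb B^p_\varepsilon(\mathbb P_N)$. The portfolio $x$ is fixed over the horizon and, as in [4], its return is modelled as linear in the log-returns.

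The worst-case risk is
$$R_T(x)=\sup_{\mathbb P\in\mathbb B^p_\varepsilon(\mathbb P_N)}\mathbb E_{\mathbb P^{\otimes T}}\Big|\sum_{t=1}^T\big(\xi_t^\top x-\mathbb E_{\mathbb P}\xi^\top x\big)\Big|.\tag{1}$$
We minimize it over a nonempty polytope $\mathcal X$ in the unit simplex, which may incorporate a linear return target.

Fix $x\ne0$ and let $Y=(\hat\xi-\hat\mu)^\top x$ with $\hat\xi\sim\mathbb P_N$. Put
$$r=\varepsilon\|x\|_*,\qquad \sigma=\sigma(x)=\|Y\|_2,\qquad D=D(x)=\max_i|(\hat\xi_i-\hat\mu)^\top x|,$$
and let $S_T$ be the sum of $T$ independent copies of $Y$.

## 3 Horizon scaling of the DR-MAD model

The first step is the projection argument of [14].

**Proposition 1** *We have $R_T(x)=\sup\mathbb E\big|\sum_{t=1}^T(Y_t+V_t-\mathbb EV)\big|$. The supremum is over all $V$ jointly distributed with $Y$ such that $\|V\|_p\le r$, and the $(Y_t,V_t)$ are independent copies of $(Y,V)$.*

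The perturbation $V$ may depend on $T$, so the limit laws are infinitely divisible but need not be normal. The next result identifies the worst one at a given variance.

**Proposition 2** *If $Z$ is infinitely divisible and $0<\operatorname{Var}Z<\infty$, then*
$$\mathbb E|Z-\mathbb EZ|\le\sqrt{(2/e)\operatorname{Var}Z}.$$
*Equality holds if and only if $Z$ is an affine image of a Poisson variable with mean $1/2$.*

For $p<2$ we work with the dual problem, which asks how strongly a single day can influence an event. Nearly extremal events turn out to be close to the absence of a rare shock, and departures from that form incur a linear loss.

**Proposition 3** *Let $q>2$. For each $T$, let $\omega_1,\dots,\omega_T$ be i.i.d., with a law that may depend on $T$. Let $A$ be a permutation-invariant event determined by them, with $\alpha=\mathbb P(A)\ge1/2$, and put $g=\mathbb P(A\mid\omega_1)-\alpha$. Then*
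$$\limsup_{T\to\infty}T\,\mathbb E|g|^q\le 1/(qe).$$
*If $T\,\mathbb E|g|^q\to1/(qe)$, then there are $c>0$ and sets $B=B_T$ with $T\,\mathbb P(\omega_1\in B)\to1/q$ such that*
$$T\,\mathbb E|g|^q\le\frac1{qe}-c\,\mathbb P(A\triangle A_B)+O(T^{1-q}),\tag{2}$$
*where $A_B$ is the event that no $\omega_t$ lies in $B$.*

We can now state the main result. In all limits, the sample, $x$, $p$ and $\varepsilon$ are fixed and $T\to\infty$.

**Theorem 1** *Under Assumption 1, the following hold.*

*(i) Let $p=1$ and $|a|\le r$. The supremum in (1) over laws with $\mathbb E_{\mathbb P}\xi^\top x=\hat\mu^\top x+a$ equals $Tr+\mathbb E|S_T-Ta|$. Hence, for every $T$,*
$$R_T(x)=2Tr+2\max\{\mathbb E(S_T-Tr)_+,\ \mathbb E(-S_T-Tr)_+\}.$$

*(ii) If $1<p<2$, then*
$$R_T(x)=2(qe)^{-1/q}\,r\,T^{1/p}+\frac2q\,e^{-1/q}D(x)+o(1).\tag{3}$$
*This value is attained up to $o(1)$ by moving probability $1/(qT)$ outward from the most extreme observation.*

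*(iii) If $p=2$, then $R_T(x)/\sqrt T\to\Phi(\sigma,r):=\max\mathbb E|(\sigma+c)G+Z|$. The maximum is over $0\le c\le r$ and centered infinitely divisible $Z$, independent of $G$, with $\operatorname{Var}Z\le r^2-c^2$. The function $\Phi$ is strictly increasing in $\sigma$, and*
$$\sqrt{2/e}\;r\le\Phi(\sigma,r)\le\sqrt{2/e}\;r+\sqrt{2/\pi}\;\sigma .$$
*Moreover, $\Phi(\sigma,r)$ equals $\sqrt{2/\pi}\,(\sigma+r)$ if $r\le2\sigma$, and exceeds it if $r\ge14\sigma$.*

*(iv) If $p>2$, then $R_T(x)/\sqrt T\to\sqrt{2/\pi}\,\sup_{\mathbb P\in\mathbb B^p_\varepsilon(\mathbb P_N)}(\operatorname{Var}_{\mathbb P}\xi^\top x)^{1/2}$.*

With the infinity norm, $r=\varepsilon$ throughout the simplex. The leading term of (3) is then common to all portfolios, and the second term decides between them.

**Corollary 1** *Under Assumption 1, let $\|\cdot\|=\|\cdot\|_\infty$ and let $x_T$ minimize $R_T$ over $\mathcal X$. Every cluster point of $(x_T)$ minimizes $D$ over $\mathcal X$ if $1<p<2$, and minimizes $\sigma$ over $\mathcal X$ if $p=2$.*

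**Remark 1** Apply (i) with one period, reference law $\mathbb P_N^{*T}$ (the $T$-fold convolution) and radius $T\varepsilon$. For every prescribed mean, the value is the same as in the $T$-day model. Thus, for this reference law, the linear rescaling in [4] is exact, including their return constraint with target $T\rho$.

For any $p$, the one-period value at radius $T\varepsilon$ is at least $Tr$, as one sees by adding an independent shock $\pm Tr$. By (ii)–(iv), linear rescaling therefore overstates the risk by an unbounded factor whenever $p>1$.

## 4 Numerical illustration

Table 1 evaluates the formulas of Theorem 1. It uses no market data, and its last two columns contain only the leading term.

**Table 1** Coefficients of the expansion, and the leading term in units of $r$

| $p$ | Coefficient of $rT^{1/p}$ | Coefficient of $D$ | $T=21$ | $T=250$ |
|---|---|---|---|---|
| $1$ | 2 | 0 | 42 | 500 |
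| $4/3$ | 1.101 | 0.389 | 10.8 | 69.2 |
| $3/2$ | 0.994 | 0.478 | 7.6 | 39.4 |

For $p=3/2$, the asymptotically worst market produces one large shock in every three holding periods on average.

## 5 Conclusion

For i.i.d. returns with unrestricted support, the Wasserstein order determines how robust MAD grows with the horizon. Linear rescaling of the radius is exact only at order one. Between orders one and two, the worst case is asymptotically a Poisson stream of shocks, and up to $o(1)$ the data enter only through the largest deviation.

The results for $p>1$ are asymptotic, and we have no general closed form for $\Phi$ when $r>2\sigma$. Bounded supports and serial dependence are not covered.

## 6 Appendix

### 6.1 Appendix I: Proof of Proposition 1

Given a coupling as in Definition 1, the variable $V=(\xi-\hat\xi)^\top x$ satisfies $\|V\|_p\le r$. Conversely, given $(Y,V)$, draw $\hat\xi$ from its conditional law given $Y$. Choose $d$ with $\|d\|=1$ and $d^\top x=\|x\|_*$. Then $\xi=\hat\xi+Vd/\|x\|_*$ is feasible and produces $V$. ∎

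### 6.2 Appendix II: Proof of Proposition 2

Centered infinitely divisible laws with finite variance correspond to finite measures $\kappa$ through Kolmogorov's formula [2, Sect. 28]:
$$\log\mathbb Ee^{i\theta Z}=\int(e^{i\theta y}-1-i\theta y)\,y^{-2}\kappa(dy),\qquad \operatorname{Var}Z=\kappa(\mathbb R).$$
The jumps $y_j$ of $Z$ form a Poisson process with intensity $\nu=y^{-2}\kappa$ on $\mathbb R\setminus\{0\}$. Mecke's formula [9, Theorem 4.1] gives
$$\mathbb E\sum_jf(y_j,Z)=\int\mathbb Ef(y,Z+y)\,\nu(dy).$$
Together with Gaussian integration by parts, this implies, for compactly supported $\kappa$ and $f(z)=z_+^k$ with $k\ge1$,
$$\mathbb E[Zf(Z)]=\int\frac{\mathbb Ef(Z+y)-\mathbb Ef(Z)}y\,\kappa(dy).\tag{4}$$
At $y=0$ the integrand is $\mathbb Ef'(Z)$.

Let $w$ be the supremum of $\mathbb EZ_+=\frac12\mathbb E|Z|$ over $\kappa(\mathbb R)\le1$. The standardized Poisson$(1/2)$ law gives $w\ge(2e)^{-1/2}$. These measures are vaguely compact, and vague convergence implies convergence in law. The $L^2$ bound then gives convergence of $\mathbb EZ_+$. Hence a maximizer $Z$ exists, and $\kappa(\mathbb R)=1$ by scaling. We show that every maximizer is, up to sign, standardized Poisson$(1/2)$.

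**Step 1: optimality conditions.** Add to $Z$ independent compensated jumps of size $y>0$ at rate $t$. The new expected positive part is
$$w+t\big[\mathbb E(Z+y)_+-w-y\,\mathbb P(Z>0)\big]+o(t),$$
and it is at most $w\sqrt{1+ty^2}$. The bracket is thus at most $wy^2/2$. It is also at least $y\,\mathbb P(Z=0)$, so $\mathbb P(Z=0)=0$.

Put $\alpha=\mathbb P(Z<0)$ and $\beta=1-\alpha$. The same argument for $y<0$ now yields
$$H(y):=\mathbb E(Z+y)_+-w-\beta y\le wy^2/2\qquad(y\in\mathbb R).\tag{5}$$

For compact $C\subset\mathbb R\setminus\{0\}$, let $Z_t$ correspond to $\kappa-t\kappa|_C$. Then $Z_t\to Z$ in law as $t\downarrow0$, and $Z$ has no atom at zero. Restoring the removed jumps therefore gives
$$w=\mathbb E(Z_t)_++t\int_CH\,d\nu+o(t).$$
Since $\mathbb E(Z_t)_+\le w\sqrt{1-t\kappa(C)}$, we get $\int_CH\,d\nu\ge w\kappa(C)/2$. Hence (5) is an equality on $\operatorname{supp}\kappa$.

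At these points the convex function $H$ touches a smooth majorant, so $H'(y)=wy$. Let $I_y$ be the open interval between $0$ and $-y$. The two equalities say that
$$\mathbb P(Z\in I_y)=w|y|,\qquad\mathbb E[Z\mid Z\in I_y]=-y/2\qquad(0\neq y\in\operatorname{supp}\kappa).\tag{6}$$

Set $u=\alpha/w$ and $u'=\beta/w$. Combining $H(y)\ge\max(\alpha y,-\beta y)-w$ with (5), and using (6), we obtain
$$u,u'\le\sqrt2,\qquad u+u'=1/w<2.3317,\qquad\operatorname{supp}\kappa\subset[-u',u].\tag{7}$$
Let $s=\int y\,d\kappa$ be the skewness. Replacing $Z$ by $-Z$ if necessary, assume $s\ge0$.

**Step 2: a maximizer is strongly skewed.** Let $J\sim\kappa$. Given $J=y\neq0$, let $U$ have the law of $Z+y$ conditional on $Z\in I_y$. Put $U=0$ when $J=0$. Then $|U|\le\sqrt2$ and $\mathbb E[U\mid J]=J/2$. By (6),
$$\mathbb E(Z+y)_+^k=\mathbb E[(Z+y)^k;Z>0]+wy\,\mathbb E[U^k\mid J=y].$$
For $M_k=\mathbb EZ_+^k/w$, we have $M_1=1$, and (4) gives
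$$M_2=u'+\tfrac s2,\quad M_3=2+u's+\mathbb EU^2,\quad M_4=3u'+\tfrac92s+u'\,\mathbb EJ^2+\mathbb EU^3.\tag{8}$$

Expand $\mathbb E[(Z^2-aZ+b)^2;Z>0]\ge0$ using (8). For $a\ge8/3$, the function $z^3-2az^2$ is concave on $[-\sqrt2,\sqrt2]$, so Jensen's inequality lets us replace $U$ by $J/2$. This gives $\mathbb Eh(J)\ge0$, where
$$h(y)=u'(3+a^2+2b+b^2-2ay+y^2)-4a-2ab+\tfrac{9+a^2+2b}2\,y-\tfrac a2y^2+\tfrac18y^3 .$$
Moreover,
$$h(y)-h(s)-h'(s)(y-s)=(y-s)^2\big[u'-\tfrac a2+\tfrac{y+2s}8\big].$$
Thus $h(s)\ge0$ whenever the bracket is nonpositive on $\operatorname{supp}\kappa$.

For $(a,b)=(4,\frac83)$, this condition follows from (7), and we get
$$u'(283-72s+9s^2)\ge336-136.5s+18s^2-1.125s^3.\tag{9}$$
Apply the same argument to $-Z$ with $(a,b)=(\frac83,\frac43)$. The condition becomes $u-\frac43+\frac{u'-2s}8\le0$. By (7), we conclude that
$$u(131+48s+9s^2)\ge160+84.5s+12s^2+1.125s^3\quad\text{if }7u-2s\le8.33.\tag{10}$$

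Suppose $s\le7/6$. Then (9) implies $u'>1.1517-0.178s$. Indeed, at this value of $u'$ the right side of (9) minus the left side is
$$10.0689-3.2036s-5.1813s^2+0.477s^3,$$
which decreases on $[0,7/6]$ and exceeds $0.03$ at $7/6$. By (7), $u<1.18+0.178s$, so (10) applies. But at $u=1.18+0.178s$, the right side of (10) minus the left side is
$$5.42+4.542s-7.164s^2-0.477s^3.$$
This is concave on $[0,7/6]$ and positive at both endpoints, a contradiction.

Hence $s>7/6$, and (10) applies because $u\le\sqrt2$. At $u=1.388$ the corresponding difference is $-21.828+17.876s-0.492s^2+1.125s^3$, which is increasing and positive at $7/6$. Therefore
$$s>7/6,\qquad1.388<u\le\sqrt2,\qquad u'<0.95.\tag{11}$$

**Step 3: a gap in the jump sizes.** Let $y\in\operatorname{supp}\kappa$ with $0<y<\sqrt2$. Apply Cauchy–Schwarz separately on $\{Z\in I_y\}$ and $\{Z\le-y\}$. By (6), and (8) for $-Z$,
$$\sqrt2-\frac7{12}>u-\frac s2=\frac{\mathbb EZ_-^2}w\ge\frac{y^3}4+\frac{(1-y^2/2)^2}{\sqrt2-y}=\frac{\sqrt2}4\big(2+y(\sqrt2-y)\big).$$
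Thus $y(\sqrt2-y)<0.351$, which excludes $y\in[0.33,1.09]$.

If $-y\in\operatorname{supp}\kappa$ with $y>0$, then $y<0.95$. The same argument on the positive side gives
$$\frac{1-y^2}{0.95-y}\le M_2\le u'+\frac u2<1.64 .$$
This fails on $[0.5,0.95)$, where $-y^2+1.64y-0.558>0$. Consequently
$$\operatorname{supp}\kappa\subset(-0.5,0.33)\cup B,\qquad B=(1.09,u].$$

**Step 4: only one jump size remains.** Write $v=y/u$ and define
$$\lambda=\nu(B),\qquad\gamma=\int_B(1-v)\,d\nu,\qquad\tau=\kappa(B^c)/u^2.$$
On $B$ we have $v>0.77$ and $v^2>0.594$. On the rest of the support, $1-v>0.762$ and $v^2<0.13$. By (11),
$$0.762\,\tau+0.594\,\gamma\le u^{-2}\!\int(1-v)\,d\kappa=\frac{u-s}{u^3}\le\frac{\sqrt2-7/6}{2\sqrt2}<0.0876.\tag{12}$$
In particular, $\tau<0.115$ and $\gamma<0.148$.

Let $K$ count the jumps in $B$. Put $E_1=\{K=0,Z>0\}$, $E_2=\{K\ge1,Z<0\}$ and $\delta_i=\mathbb P(E_i)/\alpha$. Then $e^{-\lambda}=\alpha(1+\delta_1-\delta_2)$. Mecke's formula and (6) give $\mathbb E[K;Z<0]=\alpha\gamma$, so $\delta_2\le\gamma$.

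Since $\alpha^2\log(1/\alpha)\le1/(2e)\le w^2$,
$$\lambda+\log(1+\delta_1-\delta_2)=\log\frac1\alpha\le\frac1{u^2}=\tau+\int_Bv^2d\nu\le\tau+\lambda-1.77\gamma .$$
It follows that
$$\log(1+\delta_1)+\log(1-\gamma)+1.77\gamma\le\tau.$$
As $\log(1-\gamma)\ge-1.09\gamma$, we get $0.68\gamma\le\tau$ and $\delta_1<0.122$. Now (12) improves the bound on $\gamma$ to $\gamma<0.079$, so $\log(1-\gamma)\ge-1.05\gamma$. Hence
$$0.94\,\delta_1+0.72\,\delta_2\le\tau,\qquad\frac{e^{-\lambda}}\alpha<1.122,\qquad\frac{1-e^{-\lambda}}\alpha\le e^{1/u^2}-1+\gamma<0.76.\tag{13}$$

Let $Z_B$ be the compensated sum of the jumps in $B$, and let $W=(Z-Z_B)/u$. The variable $W$ is centered, independent of $K$, and has variance $\tau$. Its fourth cumulant is at most $0.13\tau$, so
$$\mathbb EW^4\le\tau(3\tau+0.13)\le0.475\,\tau.$$
Mecke's formula and (6) give $\mathbb E[Z_B;Z>0]=w\kappa(B)$, whence $\mathbb E[W;Z>0]=\alpha\tau$. Almost surely $1_{Z>0}=1_{K\ge1}+1_{E_1}-1_{E_2}$, so
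$$\alpha\tau\le\mathbb E[W_+;E_1]+\mathbb E[W_-;E_2].$$
Use Hölder's inequality twice, together with independence, (13), and the bounds $1.122/0.94^3<2.04$ and $0.76/0.72^3<2.04$:
$$\begin{aligned}\tau&\le(1.122\,\mathbb EW_+^4)^{1/4}\delta_1^{3/4}+(0.76\,\mathbb EW_-^4)^{1/4}\delta_2^{3/4}\\&\le(2.04\,\mathbb EW^4)^{1/4}(0.94\,\delta_1+0.72\,\delta_2)^{3/4}\le0.969^{1/4}\,\tau.\end{aligned}$$
Thus $\tau=0$, and then $\gamma=\delta_1=\delta_2=0$. So $\kappa$ is the point mass at $u$, with $\lambda=u^{-2}$ and $\alpha=e^{-\lambda}$. Finally, $w^2=\lambda e^{-2\lambda}\ge1/(2e)$ forces $\lambda=1/2$ and $w^2=1/(2e)$. ∎

### 6.3 Appendix III: Proof of Proposition 3

**Step 1: two $L^2$ bounds.** Extend $(\omega_t)$ to an infinite i.i.d. sequence, and let $M$ be an independent Poisson variable with mean $T$. The sum $\sum_{t\le M}g(\omega_t)$ is centered and infinitely divisible, with variance $T\,\mathbb Eg^2$. Its difference from $\sum_{t\le T}g(\omega_t)$ has second moment $\mathbb E|M-T|\,\mathbb Eg^2\le\sqrt T\,\mathbb Eg^2$.

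Put $w_T=(2e)^{-1/2}+\frac12T^{-1/4}$. By symmetry and Proposition 2,
$$T\,\mathbb Eg^2=\mathbb E\Big[\sum_{t\le T}g(\omega_t);A\Big]\le\frac12\mathbb E\Big|\sum_{t\le T}g(\omega_t)\Big|\le w_T\sqrt{T\,\mathbb Eg^2}.$$
Hence $T\,\mathbb Eg^2\le w_T^2$.

If $\alpha\ge e^{-1/2}$, mark each day independently with probability $\theta$, where $(1-\theta)^T\alpha=e^{-1/2}$. Let $g'$ correspond to the event that $A$ occurs and no day is marked. Then
$$1+e\,\mathbb E g'^2=\frac{1+\mathbb Eg^2/\alpha^2}{1-\theta}\ge1+\frac{\mathbb Eg^2}{\alpha^2}-\log(1-\theta).$$
Applying the first bound to $g'$ gives $T\,\mathbb Eg^2\le\alpha^2\log(1/\alpha)+o(1)$, uniformly in $\alpha\ge e^{-1/2}$.

Since $|g|\le\alpha$, the two bounds yield
$$T\,\mathbb E|g|^q\le\alpha^{q-2}\,T\,\mathbb Eg^2\le\psi(\alpha)+o(1),\tag{14}$$
where $\psi(\alpha)=\alpha^{q-2}/(2e)$ for $\alpha\le e^{-1/2}$ and $\psi(\alpha)=\alpha^q\log(1/\alpha)$ otherwise. The function $\psi$ is continuous and attains its maximum $1/(qe)$ only at $e^{-1/q}$. This proves the first assertion.

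**Step 2: nearly extremal events.** Suppose $T\,\mathbb E|g|^q\to1/(qe)$, and put $v=-g/\alpha$. By (14),
$$\alpha\to e^{-1/q},\qquad T\,\mathbb Ev^2\to1/q,\qquad T\,\mathbb E[v^2(1-|v|^{q-2})]\to0.$$
As $e^{1/q}-1<0.65$, we have $-0.65\le v\le1$ for large $T$. Define
$$B=\{v>0.9\},\qquad b=\mathbb P(\omega_1\in B),\qquad\lambda=Tb,\qquad\gamma=T\,\mathbb E[1-v;B].$$
The third limit gives $T\,\mathbb E[v^2;B^c]\to0$ and $\gamma\to0$. The second then gives $\lambda\to1/q$.

Let $E_1=A_B\setminus A$, $E_2=A\setminus A_B$ and $\delta_i=\mathbb P(E_i)/\alpha$. If $K$ counts the days in $B$, then $\mathbb E[K;A]=\alpha\gamma$, so $\delta_2\le\gamma$. Also $(1-b)^T=\alpha(1+\delta_1-\delta_2)$. Hence $\delta_1,\delta_2\to0$ and
$$\lambda\le-T\log(1-b)=\log(1/\alpha)-\delta_1+\delta_2+o(\delta_1+\delta_2).\tag{15}$$

**Step 3: the linear loss.** Define
$$\phi_i=\big(\mathbb P(E_i\mid\omega_1)-\mathbb P(E_i\mid\omega_1\notin B)\big)1_{\omega_1\notin B}.$$
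Conditional on which days lie in $B$, the variables $\phi_i(\omega_t)$ are independent and centered, with variance at most $\mathbb E\phi_i^2/(1-b)$. We have $E_i\subset F_i$, where $F_1=A_B$ and $F_2=A_B^c$. By Cauchy–Schwarz,
$$T\,\mathbb E\phi_i^2=\mathbb E\Big[\sum_t\phi_i(\omega_t);E_i\Big]\le\Big(\frac{\mathbb P(F_i)\,T\,\mathbb E\phi_i^2}{1-b}\,\mathbb P(E_i)\Big)^{1/2}.$$
For large $T$, it follows that
$$T\,\mathbb E\phi_1^2/\alpha^2\le(1+o(1))\,\delta_1,\qquad T\,\mathbb E\phi_2^2/\alpha^2\le0.65\,\delta_2.\tag{16}$$

On $B^c$ we have $g=\bar g-\phi_1+\phi_2$, where $\bar g=\mathbb E[g\mid B^c]=O(1/T)$ because $\mathbb Eg=0$. In addition, $\phi_i\ge-o(1)$ uniformly. For fixed small $\eta>0$, this gives the following uniform bounds.

- On $B$: $\ v^q\le v^2\le1-1.9(1-v)$.
- On $\{\eta<v\le0.9\}$: $\ v^q\le(0.9^{q-2}+o(1))\,\phi_1^2/\alpha^2$.
- On $\{v<-\eta\}$: $\ |v|^q\le(1+o(1))\,\phi_2^2/\alpha^2$.
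- On $\{|v|\le\eta\}$: $\ |v|^q\le(2|\bar g|/\alpha)^q+8\eta^{q-2}(\phi_1^2+\phi_2^2)/\alpha^2$.

The last bound uses $|g|\le2\max(|\bar g|,|\phi_1-\phi_2|)$. Integrating and applying (15), (16) and $\gamma\ge\delta_2$, we obtain
$$\begin{aligned}T\,\mathbb E|v|^q\le\log\frac1\alpha&-\big(1-0.9^{q-2}-8\eta^{q-2}-o(1)\big)\delta_1\\&-\big(0.25-8\eta^{q-2}-o(1)\big)\delta_2+O(T^{1-q}).\end{aligned}$$
Choose $\eta$ so that both brackets have positive limits. Multiplying by $\alpha^q$ and using $\alpha^q\log(1/\alpha)\le1/(qe)$ gives (2). ∎

### 6.4 Appendix IV: Proofs of Theorem 1 and Corollary 1

Use Proposition 1, and write $X=Y+V-\mathbb EV$ and $\Sigma=X_1+\dots+X_T$.

**(i)** If $\mathbb EV=a$, the triangle inequality gives $\mathbb E|\Sigma|\le\mathbb E|S_T-Ta|+Tr$.

Conversely, let $V$ be independent of $Y$. Let it equal $(r+a)/(2b)$ and $-(r-a)/(2b)$ with probability $b$ each, and zero otherwise. Then $\mathbb EV=a$ and $\mathbb E|V|=r$. As $b\downarrow0$, the contribution of the event with no shock tends to $\mathbb E|S_T-Ta|$, and that of exactly one shock tends to $Tr$.

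This value is convex in $a$, so it is largest at $a=\pm r$. The formula follows from $\mathbb ES_T=0$.

**(ii)** For the lower bound, assume by symmetry that $\mathbb P(Y=D)>0$. For $T\ge N$, choose, by randomization, an event $B\subset\{Y=D\}$ of probability $b=1/(qT)$. Put $V=rb^{-1/p}1_B$. Then
$$\mathbb E|\Sigma|\ge-2\,\mathbb E[\Sigma;A_B]=2T(1-b)^{T-1}\big(bD+(1-b)\,r\,b^{1/q}\big).$$
This has the expansion (3), since $(1-b)^T=e^{-1/q}+O(1/T)$.

For the upper bound, choose $V$ within $1/T$ of the supremum. Let $A$ be $\{\Sigma>0\}$ or its complement, whichever has probability at least $1/2$. Define $g$ as in Proposition 3, with $\omega_t=(Y_t,V_t)$. Hölder's inequality gives
$$\mathbb E|\Sigma|=2\big|\mathbb E[S_T;A]+T\,\mathbb E[Vg]\big|\le2|\mathbb E[S_T;A]|+2rT^{1/p}(T\,\mathbb E|g|^q)^{1/q}.\tag{17}$$
The first term is $O(\sqrt T)=o(T^{1/p})$. The lower bound and Proposition 3 therefore force $T\,\mathbb E|g|^q\to1/(qe)$.

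Now take $B$ from Proposition 3, and put $b=\mathbb P(\omega_1\in B)$ and $\delta=\mathbb P(A\triangle A_B)$. Note that $T^{1/p+1-q}\to0$. By (2) and concavity of the $q$th root, the second term of (17) is at most
$$2(qe)^{-1/q}rT^{1/p}-2c'T^{1/p}\delta+o(1)$$
for some $c'>0$. For the first term,
$$|\mathbb E[S_T;A]|\le|\mathbb E[S_T;A_B]|+c'T^{1/p}\delta+\mathbb E(|S_T|-c'T^{1/p})_+ .$$
The last expectation tends to zero by Hoeffding's inequality [5], because $Y$ is bounded and $1/p>1/2$. Finally,
$$|\mathbb E[S_T;A_B]|=T(1-b)^{T-1}|\mathbb E[Y;B]|\le Tb(1-b)^{T-1}D\to q^{-1}e^{-1/q}D.$$
The terms in $\delta$ cancel in (17), which proves (3).

**(iii)** Take any feasible sequence $V=V_T$, and let $\kappa_T(dy)=\mathbb E[X^2;X/\sqrt T\in dy]$. These measures have bounded mass. Along a subsequence they converge vaguely to some $\kappa$, and $\Sigma/\sqrt T$ converges to the corresponding infinitely divisible law [2, Sect. 28]. First absolute moments converge by the $L^2$ bound.

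Choose $\eta>0$ with $\kappa(\{\pm\eta\})=0$, and let $F=\{|X|>\eta\sqrt T\}$. Then $\mathbb P(F)\to0$, so $\|Y1_F\|_2\to0$. With $\tilde V=V-\mathbb EV$,
$$\kappa(\{0\})^{1/2}\le\sigma+\liminf\|\tilde V1_{F^c}\|_2,\qquad\kappa(\{|y|>\eta\})^{1/2}\le\liminf\|\tilde V1_F\|_2.$$
Put $c=(\kappa(\{0\})^{1/2}-\sigma)_+$. Since $\|\tilde V\|_2\le r$, letting $\eta\downarrow0$ gives $c^2+\kappa(\mathbb R\setminus\{0\})\le r^2$. Enlarging the Gaussian component increases the MAD, so $\limsup R_T/\sqrt T\le\Phi$.

Conversely, let $Z$ be a feasible compensated compound Poisson variable with rate $\lambda$ and jump variable $J$. Take $V=(c/\sigma)Y+\sqrt T\,JI$, where $I$ is Bernoulli$(\lambda/T)$ and $Y,J,I$ are independent. If $\sigma=0$, replace the first term by an independent $cG$. Then $\|V\|_2\le r$ and $\Sigma/\sqrt T\to(\sigma+c)G+Z$ in law. Such $Z$ are weakly dense among the feasible laws, so the limit is $\Phi$.

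The maximum defining $\Phi$ is attained by vague compactness. As $a\mapsto\mathbb E|aG+Z|$ is strictly increasing on $[0,\infty)$, so is $\Phi$ in $\sigma$. The lower bound follows from Jensen's inequality with the extremal $Z$ of Proposition 2. The upper bound follows from the triangle inequality and Proposition 2 applied to $cG+Z$.

For $a>0$, differentiating twice in $z$ shows that $\mathbb E|aG+z|\le\sqrt{2/\pi}\,(a+z^2/(2a))$. If $r\le2\sigma$, then
$$\sigma+c+\frac{r^2-c^2}{2(\sigma+c)}\le\sigma+r,$$
so $c=r$ is optimal. If $r\ge14\sigma$, then $\sqrt{2/e}\,r>\sqrt{2/\pi}\,(\sigma+r)$.

**(iv)** The moments $\mathbb E|X|^p$ are uniformly bounded. Along any feasible sequence whose variances converge, $\mathbb E|\Sigma|/\sqrt T-\sqrt{2/\pi}\,\|X\|_2\to0$. This follows from Lyapunov's theorem and uniform integrability, and is immediate if the variances tend to zero. A subsequence argument makes the convergence uniform over the ball. ∎

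**Proof of Corollary 1.** Let $f_T=R_T-2(qe)^{-1/q}\varepsilon T^{1/p}$ if $1<p<2$, and $f_T=R_T/\sqrt T$ if $p=2$. These functions are convex on $\mathcal X$ and converge pointwise to a continuous function $f$. By Theorem 1, $f$ is a strictly increasing function of $D$ or of $\sigma$, respectively. Convexity makes the convergence locally uniform on the relative interior of $\mathcal X$.

Suppose $x_T\to x$ along a subsequence. For $z$ in the relative interior and $0<\theta<1$,
$$f((1-\theta)x+\theta z)\le(1-\theta)\liminf f_T(x_T)+\theta f(z)\le(1-\theta)\min_{\mathcal X}f+\theta f(z).$$
Letting $\theta\downarrow0$ shows that $x$ minimizes $f$. ∎

## References

1. von Bahr, B., Esseen, C.-G.: Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Stat. 36, 299–303 (1965)
2. Billingsley, P.: Probability and Measure, 3rd edn. Wiley (1995)
3. Blanchet, J., Chen, L., Zhou, X.Y.: Distributionally robust mean-variance portfolio selection with Wasserstein distances. Manag. Sci. 68, 6382–6410 (2022)
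4. Chen, D., Wu, Y., Li, J., Ding, X., Chen, C.: Distributionally robust mean-absolute deviation portfolio optimization using Wasserstein metric. J. Global Optim., published online 16 May 2022
5. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. 58, 13–30 (1963)
6. Kharitenko, A., Fochesato, M., Tsiamis, A., Schmid, N., Lygeros, J.: Distributionally robust optimization over Wasserstein balls with i.i.d. structure. arXiv:2503.23543
7. Klebanov, L.B., Kakosyan, A.V., Volchenkova, I.V.: Inequalities for m-divisible distributions and testing of infinite divisibility. arXiv:1904.07604
8. Konno, H., Yamazaki, H.: Mean-absolute deviation portfolio optimization model and its applications to Tokyo stock market. Manag. Sci. 37, 519–531 (1991)
9. Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press (2017)
10. Li, Z., Prokhorov, A.: Improved semi-parametric bounds for tail probability and expected loss: theory and applications. arXiv:2404.02400
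11. Markowitz, H.: Portfolio selection. J. Finance 7, 77–91 (1952)
12. Mohajerin Esfahani, P., Kuhn, D.: Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. Math. Program. 171, 115–166 (2018)
13. Pinelis, I.: Exact Rosenthal-type bounds. arXiv:1304.4609
14. Wu, Q., Li, J.Y.-M., Mao, T.: On generalization and regularization via Wasserstein distributionally robust optimization. arXiv:2212.05716
15. Zhou, W., Liu, Y.-J.: On Wasserstein distributionally robust mean semi-absolute deviation portfolio model: robust selection and efficient computation. arXiv:2403.00244
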